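# Online Linear Quadratic Tracking of Hidden Nonlinear Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic tracking with a known plant, when the bounded reference comes from a nonlinear system whose dynamics, dimension and state are unknown. We construct one controller whose dynamic regret is bounded, independently of the horizon $T$, whenever the reference is the output of a real-analytic system on a compact semianalytic state space. The system may be chaotic and unobservable. For $C^\infty$ systems, linear regret can be unavoidable. The result follows from a bound that holds for every bounded reference. It depends on the path length $L$ measured relative to an unknown predictive model with expansion rate $\Lambda$, smoothness $s$ and dimension $d$. Let $\rho$ be the largest pole modulus of the optimal preview filter and $\alpha=\min\{1,\log(1/\rho)/\log\Lambda\}$. Up to logarithmic factors, the bound is $1+T^{1-2\alpha s/d}+L$ if $\rho^2\Lambda<1$. Otherwise its last term becomes $T^{1-2\alpha}L^{2\alpha}$. For every plant with a nonzero preview filter, we prove a lower bound that matches up to a constant factor, for a dense set of $(\Lambda,s,d)$ and suitably long model memory. The universal controller is not efficient. A polynomial-time version is given for autoregressive models with known memory, expansion and smoothness bounds.

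**Index Terms.** Optimal tracking, online control, dynamic regret, nonlinear exosystems.

## I. Introduction

The optimal input in linear quadratic tracking (LQT) depends on future values of the reference. When these are revealed one at a time, a controller is judged by its dynamic regret, the cost it pays in excess of a controller with full preview. Karapetyan et al. [1] bounded this regret by $\mathcal O(1+L)$, where $L$ is the path length of the reference. A target that keeps moving has path length proportional to the horizon, however regular its motion. For this reason, [1] asks what can be achieved when the reference is generated by unknown dynamics. It also discusses measuring path length relative to a model.

In this paper we treat both questions for nonlinear targets with a hidden state.

1. A single controller has bounded regret against every real-analytic target on a compact semianalytic state space. No observability, genericity, stability or excitation is assumed. Analyticity cannot be weakened to $C^\infty$ (Theorem IV.2).
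2. For an arbitrary bounded reference, the same controller competes with every model in which the next output is a Lipschitz function of finitely many past outputs. It pays one term for learning the model and one for deviations from it, which may be adversarial (Theorem IV.1).
3. Both terms are minimax optimal up to constants, for a dense set of parameters and suitably long memory (Theorem IV.3). In these classes, regret grows linearly with the relative path length when $\rho^2\Lambda<1$, but not when $\rho^2\Lambda>1$.
4. For autoregressive models with known memory, expansion and smoothness bounds, the same guarantee is attained in polynomial time (Theorem IV.4).

Path-length lower bounds for LQT appear in [2], and the reduction of regret to feedforward error in [1], [3]. For linear autoregressive targets, PLOT [4] has logarithmic regret when the dynamics are fixed and $\mathcal O(\sqrt{TV_T})$ regret when they have variation $V_T$. The closest nonlinear result that we know is [5]. It learns autoregressive predictors with random features, and its average regret is proportional to their learning error. Path length relative to non-expansive dynamics was introduced for online optimization in [6]. One-step prediction of unknown dynamics under 0–1 loss is studied in [7], and realizable online regression in [8], [9]. These three works do not involve the unbounded lookahead of LQT. The heuristic that iterated forecasts of a chaotic system have error of order $t^{-s/d}\Lambda^k$ is due to Farmer and Sidorowich [10]. Delay embeddings [11] require genericity. We avoid them through an ascending chain argument, a device familiar from observability theory [12], [13]. Our algorithm builds on weighted majority [14], multiscale aggregation [8], the Kolmogorov–Tikhomirov code [15], McShane's extension [16], and interleaving for delayed feedback [17].

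*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $|\cdot|$ is the maximum norm. Minima, medians and clipping to $[-1,1]$ act coordinatewise. We set $\log_+x=\max\{\log x,0\}$. A map has $C^s$ norm at most $M$ if its derivatives up to order $D=\lceil s\rceil-1$ are bounded by $M$, and those of order $D$ are $(s-D)$-Hölder with constant $M$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on the plant and on the parameters $(p,\Lambda,s,d,M)$ defined below. They never depend on $T$ or on the reference.

## II. Problem Statement

Consider the known plant $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, and the cost

$$\|x_T-r_T\|_P^2+\sum_{t=0}^{T-1}\|x_t-r_t\|_Q^2+\|u_t\|_R^2,$$

where $P$ is the stabilizing solution of the discrete algebraic Riccati equation. At time $t$ the controller observes $x_t$ and $r_t$, and then chooses $u_t$. Its dynamic regret $\mathcal R_T$ is its cost minus the smallest cost achievable with $r_0,\dots,r_T$ known in advance.

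**Assumption 1 (Bounded reference).** $r_t\in[-1,1]^n$ for all $t$.

**Assumption 2 (Well-posedness).** $(A,B)$ is stabilizable, $Q\succeq0$, $(Q^{1/2},A)$ is detectable, and $R\succ0$.

Both assumptions hold throughout. Let $W=R+B^\top PB$, $K=W^{-1}B^\top PA$ and $A_c=A-BK$. Define the *preview filter* and its output by

$$G_k=W^{-1/2}B^\top(A_c^\top)^{k-1}Q,\qquad q_t=\sum_{k\ge1}G_kr_{t+k},$$

where $r$ is extended beyond $T$ in any way that respects Assumption 1. Every causal controller can be written as

$$u_t=-Kx_t+W^{-1/2}\hat q_t .\tag{1}$$

**Lemma II.1.** *Let $\mathcal E_T=\sum_{t<T}\|\hat q_t-q_t\|^2$. Then $\frac12\mathcal E_T-C\le\mathcal R_T\le2\mathcal E_T+C$.*

*Proof.* By [1, Sec. IV], $\mathcal R_T=\sum_{t<T}\|u_t-u_t^\star\|_W^2$, where

$$u_t^\star=-K(x_t-r_t)-\sum_{i=t}^{T-1}W^{-1}B^\top(A_c^\top)^{i-t}P(Ar_i-r_{i+1}).$$

Collect the coefficients of each $r_i$ and use $P-A_c^\top PA=Q$. This shows that $W^{1/2}(u_t^\star+Kx_t)$ differs from $q_t$ only in the terms with $r_i$, $i\ge T$. These decay geometrically in $T-t$. ∎

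If all $G_k$ vanish, then $\hat q=0$ has bounded regret, so we assume they do not. Let $\rho<1$ be the largest modulus of a pole of $\sum_kG_kz^{-k}$, and let $\nu$ be the largest order of a pole of that modulus. If $\rho>0$, then

$$\|G_k\|\lesssim\gamma_k:=(1+k)^{\nu-1}\rho^k,\qquad \gamma_{k+j}\le\gamma_k\gamma_j.\tag{2}$$

We describe a target by the windows of consecutive outputs that it can produce. For a memory $p\ge1$ and a rate $\Lambda\ge1$, write

$$z_t=(r_t,\dots,r_{t-p+1}),\qquad \|(z^1,\dots,z^p)\|_\Lambda=\max_{1\le i\le p}\Lambda^i|z^i|.$$

A map $g$ is called *$\Lambda$-Lipschitz* if $|g(z)-g(z')|\le\|z-z'\|_\Lambda$.

**Definition II.2 (Model and relative path length).** Let $s\ge1$, $d>0$ and $M\ge1$. A *model* with parameters $(p,\Lambda,s,d,M)$ consists of:

- a disjoint union $\Omega$ of at most $M$ copies of $[-1,1]^N$, with $N\le M$;
- a map $\Phi=(\Phi^-,\Phi^+):\Omega\to\mathbb R^{np}\times\mathbb R^n$ of $C^s$ norm at most $M$, such that
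$$|\Phi^+(\zeta)-\Phi^+(\zeta')|\le\|\Phi^-(\zeta)-\Phi^-(\zeta')\|_\Lambda\quad\text{for all }\zeta,\zeta'\in\Omega;\tag{3}$$
- a nonempty set $X\subset\Omega$ that can be covered by $M\ell^{-d}$ cubes of side $\ell$, for every $\ell\in(0,1]$.

The *defect* of the reference at time $t$ is $\xi_t=\inf_{\zeta\in X}|(z_t,r_{t+1})-\Phi(\zeta)|$. Its *relative path length* is $\sum_{t=p-1}^{T-1}\xi_t$. The model is *explicit* if $\Omega=[-1,1]^{np}$ and $\Phi(z)=(z,f(z))$, with $f$ taking values in $[-1,1]^n$.

An explicit model is a nonlinear autoregression $r_{t+1}\approx f(z_t)$. In a general model, $\zeta$ plays the role of the hidden state. For $p=\Lambda=1$, $f(z)=z$ and $X=\Omega$, we have $\xi_t=|r_{t+1}-r_t|/2$, which gives the path length of [1] up to a constant factor.

Let $\alpha=\min\{1,\log(1/\rho)/\log\Lambda\}$, with $\alpha=1$ if $\rho=0$ or $\Lambda=1$. The effect of a one-step error $\delta\in(0,1]$ on the feedforward term will be measured by

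$$\omega(\delta)=\begin{cases}\delta,&\rho\Lambda<1,\\ \delta\log^{\nu}(e/\delta),&\rho\Lambda=1,\\ \delta^{\alpha}\log^{\nu-1}(e/\delta),&\rho\Lambda>1.\end{cases}$$

We set $\omega(0)=0$ and $\omega(\delta)=1$ for $\delta>1$. Directly from the definition,

$$\omega(\delta)\lesssim\omega(\delta')\ \text{ if }\delta\lesssim\delta',\qquad \omega(\lambda\delta)\lesssim\lambda^{\alpha/2}\omega(\delta)\ \text{ if }\lambda,\delta\le1.\tag{4}$$

## III. The Multiscale Rollout Algorithm

The multiscale rollout (MSR) controller learns a one-step predictor at each accuracy $\delta_i=2^{-i}$, fuses these predictors, and iterates the result. All of them are kept $\Lambda$-Lipschitz. This is needed because the data test a predictor only on the true trajectory, whereas the rollout evaluates it elsewhere.

In Sections III-A and III-B the pair $(p,\Lambda)$ is fixed. Learning starts at time $p-1$, and $\hat q_t=0$ before that, at a cost of $\mathcal O(1)$. Sums of defects run over $p-1\le t<T$.

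### A. Learning at One Accuracy

A *description* is a finite list of integers. It specifies a domain $\Omega$, a degree $D$, a depth $J$, exponents $e_0,\dots,e_J$, and a family of dyadic subcubes of $\Omega$. The family has depth at most $J$ and is closed under taking parents. Each cube $\mathsf c$ records which of its children are present, and carries an integer array $\eta_{\mathsf c}$.

To a cube $\mathsf c$ of depth $j$, with centre $\zeta_{\mathsf c}$ and parent $\mathsf c'$, we attach the polynomial

$$\Pi_{\mathsf c}(\zeta)=\Pi_{\mathsf c'}(\zeta)+2^{-e_j}\sum_{|\beta|_1\le D}\eta_{\mathsf c,\beta}\big(2^j(\zeta-\zeta_{\mathsf c})\big)^\beta ,\tag{5}$$

where $\Pi_{\mathsf c'}=0$ at depth zero. Write $\Pi_{\mathsf c}=(\Pi^-_{\mathsf c},\Pi_{\mathsf c}^+)\in\mathbb R^{np}\times\mathbb R^n$. The description defines the $\Lambda$-Lipschitz *expert*

$$g(z)=\operatorname{clip}\ \min_{\mathsf c\text{ of depth }J}\ \min_{\zeta\in\mathsf c}\ \Big[\Pi^+_{\mathsf c}(\zeta)+\|z-\Pi^-_{\mathsf c}(\zeta)\|_\Lambda\Big].\tag{6}$$

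A list that is malformed, or has no cube of depth $J$, defines $g=0$. The list $(a_1,\dots,a_k)$ receives initial weight $\frac13\,4^{-k}2^{-\sum_i|a_i|}$. These weights sum to one.

The *learner of accuracy $\delta$* uses the weighted lower median $g_t$ of all experts. Medians preserve order and commute with adding constants, so $g_t$ is $\Lambda$-Lipschitz. If $|g_t(z_t)-r_{t+1}|>\delta$, the learner halves the weight of each expert $g$ with $|g(z_t)-r_{t+1}|>\delta$. Otherwise it changes nothing.

Call time $t$ *quiet* if $g_{t+1}=g_t$ and $|g_t(z_t)-r_{t+1}|\le\delta$. Call it *active* otherwise.

**Lemma III.1.** *For every model with the given $(p,\Lambda)$ and every $\delta\le1$, the number of active times before $T$ is at most*

$$C\Big(\delta^{-d/s}+\sum_t\log_+(C\xi_t/\delta)\Big).\tag{7}$$

*Proof.* Take $D=\lceil s\rceil-1$, $e_j=\lceil sj\rceil$, and all dyadic cubes of depth at most $J$ that meet $X$. There are $\mathcal O(2^{Jd})$ of them.

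On a cube $\mathsf c$ of depth $j$, the Taylor polynomial of $\Phi$ has error $\mathcal O(2^{-js})$. Choose $\eta_{\mathsf c}$ by rounding the coefficients of the difference between this polynomial and $\Pi_{\mathsf c'}$. Then

$$|\Pi_{\mathsf c}-\Phi|\le C_02^{-js}\ \text{ on }\mathsf c,\qquad |\eta_{\mathsf c}|\le K_0,\tag{8}$$

where $C_0$ and $K_0$ do not depend on $j$. The first bound comes from the Taylor and rounding errors alone. The second holds because the difference being rounded is a polynomial of degree at most $D$ and size $\mathcal O(2^{-js})$ on $\mathsf c$.

Let $J$ be the least depth with $\varepsilon:=C_02^{-Js}\le\delta/(4\Lambda^p)$. The resulting expert $g^\ast$ has initial weight at least $\exp(-C2^{Jd}-CJ^2)\ge\exp(-C\delta^{-d/s})$.

Fix $\zeta_0\in X$ and $z=\Phi^-(\zeta_0)$. By (3), every bracket in (6) is at least $\Phi^+(\zeta_0)-2\Lambda^p\varepsilon$. The bracket with $\zeta=\zeta_0$ is at most $\Phi^+(\zeta_0)+2\Lambda^p\varepsilon$. The unclipped minimum is $\Lambda$-Lipschitz, so

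$$|g^\ast(z_t)-r_{t+1}|\le\delta/2+2\Lambda^p\xi_t .$$

Hence $g^\ast$ is penalized only when $\xi_t>\delta/(4\Lambda^p)$. At each active time at least half of the total weight is halved, so the total shrinks by a factor of at most $3/4$. Comparing it with the weight of $g^\ast$ gives (7). ∎

### B. Fusion and Rollout

Given points $y^1,\dots,y^I$ in the unit cube, set $\hat y^0=0$. Let $\hat y^i$ be the projection of $y^i$ onto the box $\{y:|y-\hat y^{i-1}|\le3\delta_i\}$. Define $\operatorname{Fuse}(y^1,\dots,y^I)=\hat y^I$.

**Lemma III.2.** *Let $|y|\le1$, and let $i^\ast\in\{0,\dots,I\}$ be the largest index such that $|y^i-y|\le\delta_i$ for all $1\le i\le i^\ast$. Then $|\hat y^I-y|\le4\delta_{i^\ast}$. Pointwise fusion of $\Lambda$-Lipschitz maps into the unit cube gives another such map.*

*Proof.* By induction, $\hat y^i=y^i$ for $1\le i\le i^\ast$. The later projections move the point by at most $3\sum_{i>i^\ast}\delta_i\le3\delta_{i^\ast}$. For the last claim, $\hat y^i$ is the median of $y^i$ and $\hat y^{i-1}\pm3\delta_i$, and it lies between $y^i$ and $\hat y^{i-1}$. ∎

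Let $g_t^i$ be the predictor of the learner of accuracy $\delta_i$, run on all data up to time $t$. Put

$$\hat f_t=\operatorname{Fuse}(g_t^1,\dots,g_t^{I_t}),\qquad I_t=\lceil\alpha^{-1}\log_2(t+2)\rceil .$$

Starting from $z_t$, iterate the autoregression $\hat f_t$ to obtain forecasts $\hat r_{t+1|t},\hat r_{t+2|t},\dots$, and set

$$\hat q_t^{\,p,\Lambda}=\sum_{k=1}^{t+1}G_k\hat r_{t+k|t}.\tag{9}$$

### C. Selecting the Memory and the Expansion Rate

Index by $\kappa$ the pairs $(p,\Lambda)$ with rational $\Lambda\ge1$, and fix weights $\pi_\kappa>0$ that sum to one. Put $\bar G=\sqrt n\sum_k\|G_k\|$. For each $i\ge1$, choose a positive integer $D_i=\mathcal O(i)$ such that $q_t^i=\sum_{k\le D_i}G_kr_{t+k}$ is always within $\bar G\delta_i/4$ of $q_t$.

At level $i$ and time $t$, the weight of $\kappa$ is $\pi_\kappa$, halved once for every $\tau<t$ with

$$\tau\equiv t\pmod{D_i}\quad\text{and}\quad|\hat q^\kappa_\tau-q^i_\tau|>\bar G\delta_i/2.$$

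These weights are known at time $t$. Let $\bar q_t^i$ be the weighted median of the $\hat q_t^\kappa$. The MSR controller is (1) with

$$\hat q_t=\bar G\operatorname{Fuse}\big(\bar q_t^i/\bar G:\ 1\le i\le\lceil\log_2(t+2)\rceil\big).$$

It uses no model parameter and does not know $T$.

## IV. Regret Analysis

We state the four results first. The first holds simultaneously for all models.

**Theorem IV.1 (Upper bound).** *For every reference, every $T$, and every model with rational $\Lambda$, MSR satisfies*

$$\mathcal R_T\le C\Big(1+\sum_{t=1}^T\omega(t^{-s/d})^2+\sum_{t=p-1}^{T-1}\omega(\xi_t)^2\Big).\tag{10}$$

*If MSR receives measurements $\tilde r_t\in[-1,1]^n$ in place of $r_t$, the bound holds with $C\sum_{t\le T}\omega(|\tilde r_t-r_t|)^2$ added.*

The first sum is bounded when $2\alpha s>d$. For the identity model, $s$ is arbitrary, and (10) gives $\mathcal O(1+\sum_t|r_{t+1}-r_t|^2)$. This contains the $\mathcal O(1+L)$ rate of [1].

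The second result concerns targets with a hidden state,

$$\zeta_{t+1}=F(\zeta_t),\qquad r_t=h(\zeta_t),\qquad F(S)\subset S,\qquad h(S)\subset[-1,1]^n.\tag{11}$$

A set is semianalytic if it is locally described by finitely many analytic equations and inequalities. Balls, polytopes and compact analytic submanifolds are examples.

**Theorem IV.2 (Hidden targets).**

*(a) Let $S$ be a compact semianalytic subset of a Euclidean space, and let $F$ and $h$ be real-analytic near $S$. There is a constant $C_{F,h,S}$ such that MSR has $\mathcal R_T\le C_{F,h,S}$ for all $T$ and all $\zeta_0\in S$. More generally, there is $\Lambda$ such that every sequence $\zeta_t\in S$, with $r_t=h(\zeta_t)$, gives*

$$\mathcal R_T\le C_{F,h,S}\Big(1+\sum_{t<T}\omega\big(|\zeta_{t+1}-F(\zeta_t)|\big)^2\Big).$$

*(b) There are $C^\infty$ maps $F,h$ on $S=[-1,1]$ such that every controller, even one that knows $F$ and $h$, has $\sup_{\zeta_0}\mathbb E\,\mathcal R_T\ge cT-C$.*

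For the third result, fix $(p,\Lambda,s,d,M)$. Let $\mathcal R^\star(T,L)$ be the minimax expected regret over references whose path length relative to some model with these parameters is at most $L$. Controllers may be randomized and may know $T$, $L$ and the parameters. For $0\le L\le T$, put

$$\Psi(T,L)=\begin{cases}L,&\rho^2\Lambda<1,\\ T\,\omega(L/T)^2,&\rho^2\Lambda\ge1.\end{cases}$$

**Theorem IV.3 (Minimax rate).** *Suppose that $\Lambda>1$, $\rho\Lambda\ne1$, $s>1$, and $d\log_2\Lambda$ is rational. Let $p$ be sufficiently large with $pd\log_2\Lambda$ an integer, and then let $M$ be sufficiently large. For $0\le L\le T$,*

$$\mathcal R^\star(T,L)\ge c\big(T\omega(T^{-s/d})^2+\Psi(T,L)\big)-C,\tag{12}$$

*and explicit models suffice for this bound. If also $\Lambda$ is rational and $2\alpha s\ne d$, then*

$$1+\mathcal R^\star(T,L)\asymp1+T\omega(T^{-s/d})^2+\Psi(T,L).\tag{13}$$

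When $2\alpha s=d$, our bounds on the learning term differ by a factor $\log T$.

**Theorem IV.4 (Polynomial time).** *Given $(p,\Lambda,s,M)$, there is a deterministic controller that satisfies (10) for all explicit models with these parameters and any $d$. At time $t$ it performs $\mathcal O((t+2)^{C_1})$ arithmetic operations, where $C_1$ depends only on $n,p,s,\alpha$.*

The lower bound (12) is proved in Appendix I, and Theorem IV.4 in Appendix II. The other proofs follow one more lemma. Define the error of the current predictor at a *true* future window by

$$e_{t,j}=|\hat f_t(z_{t+j})-r_{t+j+1}|.$$

**Lemma IV.5.** *There is $\theta\in(0,1)$ such that, for $p-1\le t<T$,*

$$\|\hat q_t^{\,p,\Lambda}-q_t\|^2\lesssim\theta^t+\theta^{T-t}+\sum_{j=0}^{T-t-1}\theta^j\,\omega(e_{t,j})^2 .$$

*Proof.* Let $E_k=|\hat r_{t+k|t}-r_{t+k}|$, with $E_k=0$ for $k\le0$. The Lipschitz property gives

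$$E_{k+1}\le\max_{1\le i\le p}\Lambda^iE_{k+1-i}+e_{t,k}.$$

By induction, $E_k\le\sum_{j<k}\Lambda^{k-1-j}e_{t,j}$. Since also $E_k\le2$, we obtain $E_k\le\sum_{j<k}\min\{2,\Lambda^{k-1-j}e_{t,j}\}$.

We claim that, for some $\theta<1$,

$$\sum_{k>j}\|G_k\|\min\{2,\Lambda^{k-1-j}\delta\}\lesssim\theta^j\omega(\delta).$$

If $\rho\Lambda<1$, this follows from $\|G_k\|\lesssim\theta^k$ with $\rho<\theta<1/\Lambda$. If $\rho\Lambda\ge1$, then (2) bounds the sum by $C\gamma_j\sum_{k\ge1}\gamma_k\min\{2,\Lambda^{k-1}\delta\}$. Splitting this series at $k=\log_+(1/\delta)/\log\Lambda$ gives $C\gamma_j\omega(\delta)$.

Apply these estimates to the terms with $k\le\min\{t+1,T-t\}$. The remaining terms contribute $\mathcal O(\theta^t+\theta^{T-t})$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A. Proof of Theorem IV.1

Fix a model and let $\kappa=(p,\Lambda)$. Let $N_i$ be the number of active times of the learner of accuracy $\delta_i$.

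**Delayed errors.** If the times $t,\dots,t+j$ are all quiet at level $i$, then $|g_t^i(z_{t+j})-r_{t+j+1}|\le\delta_i$. For fixed $j$, this inequality therefore fails for at most $\min\{T,(j+1)N_i\}$ values of $t<T-j$. Lemma III.2 and (4) give

$$\sum_{t<T-j}\omega(e_{t,j})^2\lesssim\sum_t\omega(\delta_{I_t})^2+\sum_{i\ge1}\omega(\delta_i)^2\min\{T,(j+1)N_i\}.$$

The first sum on the right is bounded, by the choice of $I_t$.

**Sum over accuracies.** Insert (7). The geometric decay in (4) yields

$$\sum_i\omega(\delta_i)^2\min\{T,\delta_i^{-d/s}\}\lesssim\sum_{t=1}^T\ \sum_{i:\,\delta_i\le t^{-s/d}}\omega(\delta_i)^2\lesssim\sum_{t=1}^T\omega(t^{-s/d})^2 .$$

Since $\xi_t\le M+1$, it also yields

$$\sum_i\omega(\delta_i)^2\log_+(C\xi_t/\delta_i)\lesssim\omega(\xi_t)^2 .$$

Let $\mathcal B$ be the bracket in (10). We have shown that $\sum_t\omega(e_{t,j})^2\lesssim(j+1)\mathcal B$. As $\sum_j(j+1)\theta^j<\infty$, Lemma IV.5 gives

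$$\sum_{t<T}\|\hat q_t^\kappa-q_t\|^2\lesssim\mathcal B.\tag{14}$$

**Selection.** Suppose that $|\bar q_t^i-q_t|>\bar G\delta_i$. Then at least half of the level-$i$ weight in the residue class of $t$ is penalized. The index $\kappa$ is penalized only if $|\hat q_t^\kappa-q_t|>\bar G\delta_i/4$. Comparing weights in each of the $D_i$ residue classes shows that the number of such times $t<T$ is at most

$$C\Big(D_i\log(1/\pi_\kappa)+\#\{t<T:|\hat q_t^\kappa-q_t|>\bar G\delta_i/4\}\Big).$$

Multiply by $\delta_i^2$ and sum over $i$. By Lemma III.2,

$$\mathcal E_T\lesssim1+\log(1/\pi_\kappa)+\sum_{t<T}\|\hat q^\kappa_t-q_t\|^2\lesssim\mathcal B.$$

Lemma II.1 now gives (10).

**Measurement errors.** Apply the bound on $\mathcal E_T$ to $\tilde r$, extending both sequences by zero beyond $T$. Each defect grows by at most the largest measurement error in its window. By Young's inequality, the two sequences $(q_t)$ differ in squared $\ell_2$ norm by at most $C\sum_t|\tilde r_t-r_t|^2$. Since $\delta\lesssim\omega(\delta)$ for $\delta\le2$, (4) gives the claim. ∎

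### B. Proof of Theorem IV.2

We use two classical results.

- The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian [18, Thm. I.9].
- A compact semianalytic set is the image of a compact real-analytic manifold under an analytic map [19, Thm. 0.1].

**Part (a).** Define

$$\Delta_j(\zeta,\zeta')=h(F^j\zeta)-h(F^j\zeta').$$

Because $F(S)\subset S$, each $\Delta_j$ is analytic near $S\times S$. The ideals generated by the components of $\Delta_0,\dots,\Delta_{j-1}$ form an ascending chain, which must stabilize. So for some $p\ge1$, each component of $\Delta_p$ is a combination of the earlier components with analytic coefficients. These coefficients are bounded on $S\times S$. For a sufficiently large rational $\Lambda$, we therefore have

$$|\Delta_p|\le\max_{1\le i\le p}\Lambda^i|\Delta_{p-i}|\quad\text{on }S\times S.\tag{15}$$

Thus $p$ outputs determine the next one in a Lipschitz way, although they need not determine the state.

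Cover the manifold of the second result by finitely many closed coordinate cubes. Adding dummy coordinates if necessary, we obtain a $C^\infty$ surjection $\iota:\Omega\to S$ from a finite union of cubes of a common dimension $N\ge1$. Set

$$\Phi^-=(h\circ F^{p-1},\dots,h)\circ\iota,\qquad\Phi^+=h\circ F^p\circ\iota,\qquad X=\Omega.\tag{16}$$

By (15), this is a model with $d=N$, for every $s$ and a suitable $M$. Choose $s>d/(2\alpha)$, so that the first sum in (10) is bounded.

Along an exact orbit, all defects vanish. In general, $F$ and $h$ are Lipschitz on $S$. Comparing the window with the exact orbit of $\zeta_{t-p+1}$ gives

$$\xi_t\lesssim\max_{t-p+1\le\tau\le t}|\zeta_{\tau+1}-F(\zeta_\tau)|.$$

Theorem IV.1 completes the proof of (a).

**Part (b).** Pick a coordinate vector $v$ such that $G_kv\ne0$ for some $k$. Choose smooth maps $F$ and $h$ satisfying the inclusions in (11), with

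$$F(\zeta)=4(\zeta\mp\tfrac12),\qquad h(\zeta)=\pm v\qquad\text{whenever }|\zeta\mp\tfrac12|\le\tfrac16.$$

Take $\zeta_0=\frac12\sum_{i\ge0}\sigma_i4^{-i}$, with independent uniform signs $\sigma_i$. Then $r_t=\sigma_tv$. Every causal estimate has $\mathbb E\|\hat q_t-q_t\|^2\ge\sum_k\|G_kv\|^2>0$, and Lemma II.1 applies. ∎

### C. Proof of (13)

If $2\alpha s\ne d$, then $\sum_{t\le T}\omega(t^{-s/d})^2\lesssim1+T\omega(T^{-s/d})^2$.

If $\rho^2\Lambda<1$, then $2\alpha>1$, and so $\omega(\xi)^2\lesssim\xi$. Otherwise $\omega(\xi)^2/\xi$ is nonincreasing. For $L>0$, this and (4) give

$$\omega(\xi)^2\lesssim\omega(L/T)^2(1+\xi T/L).$$

In both cases $\sum_t\omega(\xi_t)^2\lesssim\Psi(T,L)$. Combining (10), (12) and $\mathcal R^\star\ge0$ proves (13). ∎

## V. Examples

*A scalar plant.* Take $A=B=Q=1$ and $R=2$. Then $P=2$, $G_k=2^{-k}$, $\rho=1/2$ and $\nu=1$. The bound (10) is linear in the relative path length for $\Lambda\le4$. For $\Lambda=16$, $d=1$, $s=3/2$ and large $p,M$, the minimax regret is of order $T^{1/4}+\sqrt{TL}$.

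*An unobservable chaotic target.* Let $F$ be the sampled Lorenz flow on a forward-invariant ellipsoid, and let $h$ be its rescaled third coordinate. The symmetry of the Lorenz equations makes the state unobservable from this output, so no delay embedding exists. Theorem IV.2(a) still gives bounded regret.

*Observable smooth targets.* In (11), let $S$ be a compact smooth manifold and let $F,h$ be $C^s$. Suppose that

$$\operatorname{dist}(\zeta,\zeta')\lesssim\max_{j<p_0}|\Delta_j(\zeta,\zeta')|$$

for some $p_0$. This holds generically for $C^2$ diffeomorphisms and outputs [11]. Let $\chi=\lim_kk^{-1}\log\operatorname{Lip}(F^k)$ be the uniform top Lyapunov exponent. For any rational $\Lambda>\max\{1,e^\chi\}$ and all large $p$,

$$|\Delta_p|\le C\operatorname{Lip}(F^p)\max_{j<p_0}|\Delta_j|\le\Lambda^{p-p_0+1}\max_{j<p_0}|\Delta_j|.$$

This implies (15). Use (16), with $\iota$ built from coordinate charts and $X$ the preimage of the orbit closure. Then (10) holds with this $\Lambda$ and any $d$ above the upper box dimension of the orbit. In particular, observable $C^\infty$ targets are tracked with bounded regret.

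## VI. Conclusion

One controller tracks every analytic target on a compact semianalytic state space with bounded regret, without knowing its dynamics or observing its state. For finite smoothness and inexact models, the rate is set by the preview poles together with the target's expansion rate, smoothness and dimension.

Several limitations remain. The constant in Theorem IV.2(a) is not effective, because it rests on the Noetherian property. MSR aggregates infinitely many experts, and the polynomial-time version covers only explicit models. The matching lower bound needs long memory and excludes the critical parameter values.

## Appendix I. Proof of the Lower Bound (12)

The hard references are produced by shift registers. A digit enters with a tiny coefficient and is then amplified by the dynamics. We may assume that $T$ is large.

**Registers.** Put $a=\Lambda^p$, $\mu=pd\log_2\Lambda$ and $b=2^{\lceil2d\log_2\Lambda\rceil}$, so that $2^\mu=a^d$. Take $p\ge\max\{n,2\}$ large enough that $\mu\ge2$ and $a\ge16b$.

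Consider digits $\sigma_t$, $t\ge0$, of two kinds.

- If $p$ divides $t$, then $\sigma_t\in\{-\frac12,-\frac14\}$ is a *signal digit*.
- Otherwise $\sigma_t$ is an *address digit*. It takes values in a subset of $\{0,\frac1{2b},\dots,\frac{b-1}{2b}\}$ that depends only on $t\bmod p$.

Choose these subsets so that any $p$ consecutive positions admit exactly $2^\mu$ strings. This is possible by the choice of $b$.

Fix a depth $k$, a slope $\tilde a\in[a/2,a]$ and a coordinate vector $v$. Define

$$r_t=y_tv,\qquad y_t=\sum_{i=0}^{k_t}\sigma_{t+ip}\,\tilde a^{-i},$$

where $k_t=k$ if $p$ divides $t$, and $k_t=k+1$ otherwise.

Let $\psi$ be smooth and supported in $(-2,2)$, with $|\psi|\le\frac34$, $|\psi'|\le1$, and $\psi(x)=x$ for $|x|\le\frac23$. Set $\varphi_0(x)=\sum_\sigma\psi(\tilde a(x-\sigma))$, summing over all digit values. The summands have disjoint supports, so $\varphi_0$ has Lipschitz constant $\tilde a$. Moreover, for $t\ge p$,

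$$y_t=\varphi_0(y_{t-p})+\sigma_{t+k_tp}\,\tilde a^{-k_t}.\tag{17}$$

We say that the digit in the last term *enters* at time $t$.

**Lemma A.1.** *There is a choice of $v$ such that the following holds for all sufficiently large $p$. For each $k\ge0$ there is $j\in\{1,\dots,n\}$ with this property. Let two digit sequences in $[-\frac12,\frac12]$ agree on all digits appearing in $y_0,\dots,y_{\tau-1}$, where $\tau$ is a positive multiple of $p$. Let their signal digits entering at $\tau$ differ by $\frac14$. Then*

$$\|q_{\tau-j}-q'_{\tau-j}\|\ge c\,\omega(a^{-k}).$$

*Proof.* A digit of depth $k'$ that enters at time $t+l$ has coefficient

$$H(l,k')=\sum_{i=0}^{k'}\tilde a^{\,i-k'}G_{l+ip}v$$

in $q_t$. Hence

$$\|q_{\tau-j}-q'_{\tau-j}\|\ge\tfrac14\|H(j,k)\|-\sum_{i\ge1}\|H(j+ip,k)\|-\sum_{l\ge1}\|H(l,k+1)\|.\tag{18}$$

In the two cases below, $C'$ and $c'$ do not depend on $p$ or $k$.

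*Case $\rho\Lambda<1$.* Choose $v$ and $j\le n$ with $G_jv\ne0$, which is possible by the Cayley–Hamilton theorem. Fix $\theta\in(\rho,1/\Lambda)$. Since $\tilde a\theta^p\to0$ as $p\to\infty$, for large $p$ we have

$$\|H(l,k')\|\le C'\theta^l\tilde a^{-k'},\qquad\|H(j,k)-\tilde a^{-k}G_jv\|\le C'(\Lambda\theta)^p\,\tilde a^{-k}.$$

The two sums in (18) are at most $C'(\theta^p+\tilde a^{-1})\tilde a^{-k}$. For large $p$, the right side of (18) is therefore at least $c\,a^{-k}$.

*Case $\rho\Lambda>1$.* Choose $v$ so that $\sum_lG_lv\,z^{-l}$ has a pole of modulus $\rho$ and order $\nu$. Take a minimal realization $G_lv=\tilde C\tilde A^{l-1}\tilde b$. Observability, controllability and the Jordan form give, in this order,

$$\max_{1\le j\le n}\|G_{i+j}v\|\gtrsim\|\tilde A^i\tilde b\|\gtrsim\|\tilde A^i\|\gtrsim\gamma_i,$$

with constants depending only on the plant. Choose $j$ with $\|G_{j+kp}v\|\ge c'\gamma_{kp}$.

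Put $\lambda=\tilde a\rho^p$, which tends to infinity with $p$. For $i\le k'$, (2) gives $\tilde a^{\,i-k'}\gamma_{l+ip}\le\gamma_l\gamma_{k'p}\lambda^{i-k'}$. Thus, for large $p$,

$$\|H(l,k')\|\le C'\gamma_l\gamma_{k'p},\qquad\|H(j,k)-G_{j+kp}v\|\le C'\gamma_{kp}/\lambda.$$

The two sums in (18) are at most $C'\gamma_{kp}\sum_{i\ge1}\gamma_{ip}$. For large $p$, the right side of (18) is therefore at least $c'\gamma_{kp}/8$. Finally, $\gamma_{kp}\asymp\omega(a^{-k})$. ∎

Suppose that, given the digits appearing before $\tau$, the signal digit entering at $\tau$ is a fair coin. Then Lemma A.1 implies, for every controller,

$$\mathbb E\|\hat q_{\tau-j}-q_{\tau-j}\|^2\ge c\,\omega(a^{-k})^2 .\tag{19}$$

**Dimension.** Suppose that $\tilde a^{k+1}\asymp a^{k+1}$, and let $X=\{z_t:p-1\le t<T\}$. For $i\le k$, the digits $\sigma_{t-p+1},\dots,\sigma_{t+ip}$ determine $z_t$ to within $Ca^{-i}$. There are at most $p2^{\mu(i+1)}\lesssim a^{id}$ such strings. Also $X$ has at most $p2^{\mu(k+2)}\lesssim a^{kd}$ points. So $X$ satisfies the covering condition of Definition II.2, with $M$ independent of $k$ and $T$.

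**The term $\Psi$.** Take $\tilde a=a$ and the explicit model $f(z)=\varphi_0(v^\top z^p)v$, which is $\Lambda$-Lipschitz. In this part only, let the signal digits entering at times $p,2p,\dots,Up$ be independent and uniform on $\{0,-\frac14\}$. Let all other digits be zero. The covering estimate still holds.

By (17), the relative path length is at most $Ua^{-k}$. By (19), $\mathbb E\,\mathcal E_T\ge cU\omega(a^{-k})^2$ whenever $Up\le T$. Let $L>0$.

- If $\rho^2\Lambda<1$, take $k=0$ and $U=\lfloor L/p\rfloor$.
- Otherwise take $U=\lfloor T/p\rfloor$ and the least $k$ with $a^{-k}\le L/T$.

Lemma II.1 gives $\mathcal R^\star\ge c\Psi-C$.

**The learning term.** We now absorb the entering digits into the model, so that all defects vanish. For this the windows $z_t$ must be well separated.

Let $m$ be the least integer with $2^{\mu m}\ge T$. Put

$$\ell=a^{-(m+1)},\qquad k=\lceil s(m+1)\rceil,\qquad\tilde a=(1-1/k)a .$$

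Then $\ell\asymp T^{-1/d}$ and $a^{-k}\asymp\ell^s$.

Group the digits into *letters*. For $u\ge0$, letter $u$ consists of $\sigma_{up}$ and $\sigma_{(u+1)p+1},\dots,\sigma_{(u+1)p+p-1}$. For $u>k$, these are the digits that enter at the $p$ times starting from $(u-k)p$. There are $2^\mu\ge4$ possible letters, and we call one of them $o$. The digits $\sigma_1,\dots,\sigma_{p-1}$ are fixed arbitrarily.

Generate the letters by a walk on the de Bruijn graph. Its vertices are the words of length $m-1$, and its edges are the words of length $m$. Start at the word $o\cdots o$ and always follow an unused edge, according to these rules.

- On the first visit to a vertex, toss a fair coin between two fixed letters. Both are different from $o$, and they differ only in the signal digit.
- On later visits use a fixed deterministic rule, appending $o$ only when no other edge is left.

The edges that append $o$ form a spanning tree directed to the start, apart from the loop there. By the last-exit tree theorem [20], the walk therefore traverses all $2^{\mu m}$ edges before it stops. After that, append $o$ forever.

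Each vertex is left at most $2^\mu$ times, and $k=\mathcal O(\log T)$. So at least $cT$ of the letters with $k<u\le T/p$ are chosen by a coin toss. Whether a letter is chosen in this way depends only on the earlier letters. Applying (19) conditionally on those letters gives

$$\mathbb E\,\mathcal E_T\ge cT\omega(T^{-s/d})^2 .\tag{20}$$

It remains to fit a model to every realization. For $p-1\le t<T$, the string $\sigma_{t-p+1},\dots,\sigma_{t+(m+1)p}$ reveals $t\bmod p$, through the positions of its negative digits. It also contains the $m$ letters starting at $\lfloor t/p\rfloor$. No edge is repeated, so these strings are all distinct.

Distinct digit values differ by at least $1/(2b)$, and $1/(\tilde a-1)\le1/(4b)$. Looking at the first differing digit in a coordinate gives

$$|z_t-z_{t'}|\ge\ell/(4b)\qquad(t\ne t').$$

Fix a smooth function $\phi$ with values in $[0,1]$, supported in the open unit cube, with $\phi(0)=1$. Define

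$$f(z)=\Big[\varphi_0(v^\top z^p)+\sum_{t=p-1}^{T-1}\big(y_{t+1}-\varphi_0(y_{t+1-p})\big)\,\phi\big(8b(z-z_t)/\ell\big)\Big]v .$$

The bumps have disjoint supports, and by (17) their heights are $\mathcal O(\ell^s)$. Hence $f(z_t)=r_{t+1}$, the $C^s$ norm of $f$ is bounded, and $|f|\le1$ for large $T$.

The sum of the bumps has Lipschitz constant $\mathcal O(\ell^{s-1})$. This is at most $1/k$ for large $T$, because $s>1$. Therefore

$$|f(z)-f(z')|\le(1-1/k)\|z-z'\|_\Lambda+|z-z'|/k\le\|z-z'\|_\Lambda .$$

Every realization thus has relative path length zero for an explicit model. Lemma II.1 and (20) give the remaining term of (12). ∎

## Appendix II. Proof of Theorem IV.4

We use (9) directly as $\hat q_t$. The proof of (14) used only that each learner is $\Lambda$-Lipschitz, takes values in the unit cube, and satisfies (7). It therefore suffices to construct such a learner efficiently. We run one copy per output coordinate, so we may take $f$ and $r_{t+1}$ to be scalar.

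**The learner.** Put $\varepsilon=\delta/8$, and let $J$ be the least depth with $C_02^{-Js}\le\varepsilon$. Partition $[-1,1]^{np}$ into dyadic cubes at each depth up to $J$.

An *assignment* $\eta$ gives each cube an integer array bounded by $K_0$. Through (5), with $e_j=\lceil sj\rceil$, it defines a scalar piecewise polynomial $\Pi_\eta$. By (8), some assignment $\eta^\ast$ has $|\Pi_{\eta^\ast}-f|\le\varepsilon$ everywhere. All assignments start with weight one.

A cube is *visited* once it has contained some $z_t$. Let $Y$ consist of a finite $\varepsilon$-net, in the norm $\|\cdot\|_\Lambda$, inside each visited cube of depth $J$. For $y\in Y$, let $\operatorname{lo}(y)$ and $\operatorname{hi}(y)$ be the weighted $\frac18$- and $\frac78$-quantiles of $\Pi_\eta(y)$. The predictor is

$$g=\operatorname{clip}\tilde g,\qquad\tilde g(z)=\min_{y\in Y}\big[\operatorname{hi}(y)+\|z-y\|_\Lambda\big],$$

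with $g=0$ while $Y$ is empty. When $r_{t+1}$ arrives, the learner does the following.

1. If the depth-$J$ cube of $z_t$ is new, add its net to $Y$.
2. Otherwise, if $|g(z_t)-r_{t+1}|>\delta$, choose $y\in Y$ with $\|y-z_t\|_\Lambda\le\varepsilon$. Halve the weight of every $\eta$ with $|\Pi_\eta(y)-r_{t+1}|>4\varepsilon$.
3. While some $y,y'\in Y$ satisfy $\operatorname{lo}(y)>\operatorname{hi}(y')+\|y-y'\|_\Lambda+2\varepsilon$, make a *repair*. Halve the weight of every $\eta$ with $\Pi_\eta(y)\ge\operatorname{lo}(y)$, and also halve the weight of every $\eta$ with $\Pi_\eta(y')\le\operatorname{hi}(y')$. Then recompute the quantiles.

If neither Step 1 nor Step 2 acts, the time is quiet.

**Counting active times.** After Step 3, $\operatorname{lo}-2\varepsilon\le\tilde g\le\operatorname{hi}$ on $Y$. In Step 2 we have $|\tilde g(y)-r_{t+1}|>7\varepsilon$. So either $\operatorname{hi}(y)>r_{t+1}+7\varepsilon$ or $\operatorname{lo}(y)<r_{t+1}-5\varepsilon$. In both cases at least $1/8$ of the weight is halved, and the total is multiplied by at most $15/16$.

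Step 2 penalizes $\eta^\ast$ only if $|f(z_t)-r_{t+1}|>2\varepsilon$. This implies $\xi_t>\varepsilon/\Lambda^p$. Let $N_\xi$ be the number of such times.

In a repair, at least $3/4$ of the weight is halved twice, so the total is multiplied by at most $7/16$. Since $f$ is $\Lambda$-Lipschitz, the weight of $\eta^\ast$ is halved at most once.

Let $V$ be the set of visited cubes of all depths. The weights depend only on the arrays at cubes in $V$. Their average is therefore at least $e^{-C|V|}$ times the weight of $\eta^\ast$. After $N_2$ updates in Step 2 and $N_3$ repairs, we obtain

$$N_2\log\tfrac{16}{15}+N_3\log\tfrac87\le C|V|+N_\xi\log2.\tag{21}$$

Step 1 acts at most $|V|$ times. Since $\operatorname{dist}(z_t,X)\le\xi_t$ and $2^{-J}\gtrsim\delta$,

$$|V|\le\sum_{j\le J}\big(C2^{jd}+\#\{t:\xi_t>2^{-j}\}\big)\lesssim\delta^{-d/s}+\sum_t\log_+(C\xi_t/\delta).$$

Together with (21), this proves (7).

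**Running time.** At time $t$, only accuracies $\delta\ge\frac12(t+2)^{-1/\alpha}$ are used, so $J=\mathcal O(\log(t+2))$. The sets $Y$ and $V$ have polynomial size.

Inequality (21) also holds for $f=0$, with $N_\xi$ replaced by $t+1$. It therefore bounds the number of repairs by a polynomial for any data. In particular, Step 3 terminates.

The weight of an assignment is a product of factors, each depending on the polynomial $\Pi_{\mathsf c}$ of one depth-$J$ cube. That polynomial is determined by its parent's polynomial and by $\eta_{\mathsf c}$. Its coefficients are dyadic rationals with $\mathcal O(J)$ bits, so it takes $2^{\mathcal O(J)}$ values. The sum-product recursion on the tree $V$ therefore computes all the quantiles in polynomial time. Rerunning each of the $I_t$ learners on the past data and evaluating (9) also take polynomial time. ∎
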